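# Explaining Boolean Circuits with Majority Gates: a Tight Meta-Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordyniak, Paesani, Rychlicki, and Szeider state that smallest abductive and contrastive explanations, both local and global, can be computed in fixed-parameter time for Boolean circuits with constantly many majority gates, where the parameter is rankwidth. We prove a meta-theorem that allows any number of majority gates and has explicit running times with matching lower bounds. For local contrastive explanations, it strictly extends their theorem. For the other three problems, we show that their statement fails already for one majority gate unless FPT = W[1], and we determine under ETH how fast the thresholds may grow while the problems remain fixed-parameter tractable. For circuits with $n$ gates, the answer is $n^{o(1)}$ for one majority gate, $o((\log n)^{1/(c-1)})$ for $c\ge2$ majority gates, and $(\log n)^{o(1)}$ for arbitrarily many.

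## 1 Introduction

A formal explanation of a classifier identifies features that force a decision, or features that suffice to change it. Since the work of Barceló et al. [1], the cost of finding small explanations has served as a measure of how interpretable a model type is. Boolean circuits are a convenient common language for such questions. Decision trees, rule-based models, and decision diagrams all translate into circuits, and the vote of an ensemble becomes a majority gate.

The central algorithmic result of Ordyniak, Paesani, Rychlicki, and Szeider [12, Theorem 4], restated in [13], uses this language. It asserts that four cardinality-minimal explanation problems, lAXp, gAXp, gCXp, and lCXp, are fixed-parameter tractable in the rankwidth of a circuit that has a constant number of majority gates with arbitrary thresholds. No explicit running time is given.

The proof invokes a theorem of Bergougnoux, Dreier, and Jaffke [2] about an extension of *existential* monadic second order (MSO) logic by size measurements. However, the formulas for lAXp, gAXp, and gCXp place a size measurement below a universal set quantifier. We will see that this gap cannot be closed, so the task is to find the strongest form of the theorem that does hold.

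Several earlier results bear on this task. For bounded thresholds, the problems are MSO-definable and hence tractable by [7]. Sandrock, Gärtner, and Malhotra [14] take this route for graph neural networks on graphs of bounded treewidth, and prove hardness for unbounded aggregation. Closest to our work is that of Dreier, Ganian, and Hamm [8] on MSO with weight comparisons. They obtain approximation schemes and XP algorithms when each block of a formula has one weight term over universal variables, and NP-hardness on trees when two comparisons are allowed. Qualitatively, this anticipates our upper bound for one majority gate and our NP-hardness for two. Their bounds involve an unspecified function of the width, and two or more such comparisons lie outside their tractable fragment.

**Contribution.** The *order* of a gate measures how far its threshold is from the ends of its range; AND- and OR-gates have order 1. Consider circuits of rankwidth $r$ with $c$ gates of orders at most $\theta_1\ge\dots\ge\theta_c$ and arbitrarily many gates of order at most $d$. We solve lAXp, gAXp, and gCXp in time
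$$2^{O(\nu(4r,d)\,H(\theta))}\,n^{O(1)},\qquad\text{where } H(\theta)=\theta_2\cdots\theta_c\,\log(2\theta_1/\theta_2)$$
and $\nu$ counts the patterns that can cross a cut of given rank. Conversely, such circuits of rankwidth $2r+O(1)$ can encode 3-SAT on $\Omega(\nu(r,d)H(\theta))$ variables. The two bounds match up to a constant factor in $r$, and together they locate the boundary of fixed-parameter tractability (Theorem 13).

For lCXp, we keep the constantly many unrestricted gates of [12] and additionally allow any number of gates of order $n^{o(1)}$. This is again optimal. The fixed-parameter results for ensembles in [12] remain valid and follow from our algorithm.

Our algorithm combines the $d$-neighborhood equivalence of Bui-Xuan, Telle, and Vatshelle [4] with the standard use of sets of states for a quantifier alternation [5]. It stores down-sets of a grid where [8] stores extremal values. Our reductions let the universal quantifier address a variable across a narrow cut, as in the treewidth lower bound of Lampis and Mitsou [11]. The idea of sending $\Theta(r^2)$ bits across a cut of rank $r$ as a subspace is due to Bergougnoux, Korhonen, and Nederlof [3].

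## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. Logarithms are binary, and ranks are taken over $\mathbb F_2$.

**Parameterized Complexity.** A problem with parameter $p$ is FPT if it has an algorithm running in time $f(p)n^{O(1)}$ for a computable $f$. The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. Finding a clique of size $\ell$ in an $N$-vertex graph is W[1]-hard in $\ell$, and under ETH it cannot be done in time $f(\ell)N^{o(\ell)}$ [6].

**Boolean Circuits.** A *Boolean circuit* (BC) $D$ is a directed acyclic graph on a set $V$ of $n$ gates, with a unique sink $o$. Its sources are the *features*. Every other gate is a NOT-, AND-, OR-, or MAJ-gate. A MAJ-gate has an integer threshold $t$ and is true if at least $t$ of its in-neighbors are true. A $c$-BC has at most $c$ MAJ-gates. An *example* $e$ assigns 0 or 1 to each feature, and its *class* $D(e)$ is the resulting value of $o$. The all-zero example is denoted by $e_0$.

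A MAJ-gate $g$ with $m$ in-neighbors and threshold $t$ has *order*
$$\operatorname{ord}(g)=\max\{0,\min\{t,\ m-t+1\}\}.$$
NOT-, AND-, and OR-gates have order 1. By counting either ones or zeros, we obtain for every non-feature gate $g$ two bits $a_g,b_g$ such that
$$g\text{ has value }a_g\iff\text{at least }\operatorname{ord}(g)\text{ in-neighbors of }g\text{ have value }b_g.\tag{1}$$

**Rankwidth.** We use the directed version of rankwidth, called bi-rank-width by Kanté and Rao [9]. If $M$ is the adjacency matrix, the *cut-rank* of $X\subseteq V$ is
$$\operatorname{rank}M[X,V\setminus X]+\operatorname{rank}M[V\setminus X,X].$$
A *decomposition* is a rooted binary tree with leaf set $V$, and we identify each node with the set of leaves below it. Its width is the largest cut-rank of a node. The *rankwidth* is the least width of a decomposition.

Adding a vertex increases the rankwidth by at most 2, and bounded treewidth implies bounded rankwidth. The rankwidth of the underlying undirected graph is at most the directed one, so our lower bounds hold under either reading of [12]. Since the cut-rank is symmetric and submodular [9], a theorem of Korhonen and Oum gives the following.

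**Proposition 1** ([10, Theorem 1.1])**.** *Given a directed graph of rankwidth $r$, a decomposition of width $r$ can be found in time $2^{O(r^2)}n^{O(1)}$.*

**Profiles.** Let $r,d\ge1$. The *$d$-profile* of a multiset $S$ of vectors in $\mathbb F_2^r$ is the function
$$\pi_S(u)=\min\{d,\ |\{s\in S:\langle s,u\rangle=1\}|\},\qquad u\in\mathbb F_2^r,$$
where members are counted with multiplicity. Let $\nu(r,d)$ be the number of distinct $d$-profiles.

**Lemma 2.**

1. $\nu(r,d)\,\nu(r',d)\le\nu(r+r',d)$.
2. $(d+1)^r\le\nu(r,d)\le(d+1)^{2^r}$.
3. $2^{\lfloor r/2\rfloor^2}\le\nu(r,d)\le2^{r^2}(3r)^{dr}$.
4. *Distinct multisets, each consisting of at most $d$ non-zero vectors, have distinct $d$-profiles.*

*Proof.* For part 1, place two multisets on disjoint blocks of coordinates. The profile of their union determines both profiles. Part 2 follows from $\nu(1,d)=d+1$ and from counting all functions.

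The zeros of $\pi_S$ form the orthogonal complement of the span of $S$. There are at least $2^{\lfloor r/2\rfloor^2}$ subspaces, namely the graphs of the linear maps on $\mathbb F_2^{\lfloor r/2\rfloor}$. This gives the lower bound in part 3.

For the upper bound, let $W$ be the span of $\{u:\pi_S(u)<d\}$, and choose $u_1,\dots,u_r$ from this set, with repetitions allowed, that span $W$. Each row of the matrix $(\langle s,u_i\rangle)_{i\in[r],\,s\in S}$ has fewer than $d$ ones. After deleting or adding zero columns, the matrix has exactly $rd$ columns. Together with the $u_i$, it determines $\pi_S$ on $W$, and outside $W$ we have $\pi_S=d$. There are at most $2^{r^2}$ choices for the $u_i$ and at most $\sum_{j\le d}\binom{rd}{j}\le(3r)^d$ choices for each row.

In part 4 no truncation occurs. Hence, for $s\ne0$, the sum $\sum_u(-1)^{\langle s,u\rangle}\pi_S(u)$ equals $-2^{r-1}$ times the multiplicity of $s$ in $S$. ∎

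## 3 Considered Problems and Parameters

A *partial example* assigns values to some of the features, and its size is the number of these features. It *excludes* a class $\gamma$ if none of its extensions has class $\gamma$. The four explanation types of [12] are as follows.

- A *local abductive explanation* (lAXp) for $e$ is a set of features such that the restriction of $e$ to this set excludes $1-D(e)$.
- A *global abductive explanation* (gAXp) for $\gamma$ is a partial example that excludes $1-\gamma$.
- A *global contrastive explanation* (gCXp) for $\gamma$ is a partial example that excludes $\gamma$.
- A *local contrastive explanation* (lCXp) for $e$ is a set $A$ of features such that some example of class $1-D(e)$ agrees with $e$ outside $A$.

The same abbreviations denote the problems of deciding whether there is an explanation of size at most a given $k$. The *subset-minimal* variants ask for an inclusion-wise minimal explanation. Throughout, $\mathcal P$ stands for any of lAXp, gAXp, and gCXp.

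Let $d\ge1$, and let $\theta=(\theta_1,\dots,\theta_c)$ be integers with $c\ge2$ and $\theta_1\ge\dots\ge\theta_c\ge1$. A gate is *heavy* if its order exceeds $d$. A *$(d,\theta)$-BC* is a circuit with at most $c$ heavy gates, the $i$-th largest of which has order at most $\theta_i$. The total number of MAJ-gates is not restricted. We regard $c$ as fixed, and hidden constants may depend on it. Put
$$H(\theta)=\theta_2\cdots\theta_c\,\log(2\theta_1/\theta_2).$$

**Lemma 3.** *We have $H(\theta)\ge\log(2\theta_1)$. The product of the chains $\{0,\dots,\theta_i\}$, $i\in[c]$, has $2^{O(H(\theta))}$ down-sets.*

*Proof.* Since $\log(2\theta_1/\theta_2)\ge1$, we have $H(\theta)\ge\log(2\theta_1/\theta_2)+\theta_2-1\ge\log(2\theta_1)$.

Fixing the last $c-2$ coordinates cuts a down-set into $O(\theta_3\cdots\theta_c)$ two-dimensional down-sets. Each is described by a monotone lattice path, and the number of such paths is $\binom{\theta_1+\theta_2+2}{\theta_2+1}\le(6\theta_1/\theta_2)^{2\theta_2}$. ∎

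## 4 Overview of Results

Our main result consists of the algorithm in Theorem 6, the matching reduction in Theorem 12, and the resulting criterion in Theorem 13. The tables specialize our results to a common bound $h=h(n)$ on the orders. Running times omit a factor $n^{O(1)}$, and negative entries assume ETH. In the positive entries, $o(\cdot)$ is understood with a computable rate of convergence.

| MAJ-gates, all of order $\le h$ | running time | FPT in $r$ if | not FPT in $r$ if |
|---|---|---|---|
| none | $2^{2^{O(r^2)}}$ | always | – |
| one | $(2h)^{2^{O(r^2)}}$ | $h=n^{o(1)}$ | $h=n^{\Omega(1)}$ |
| $c\ge2$ | $2^{2^{O(r^2)}h^{c-1}}$ | $h=o((\log n)^{1/(c-1)})$ | $h=\Omega((\log n)^{1/(c-1)})$ |
| any number | $2^{\nu(r,h)^{O(1)}}$ | $h=(\log n)^{o(1)}$ | $h=(\log n)^{\Omega(1)}$ |

*Table 1: lAXp, gAXp, and gCXp (Theorems 6 and 13). The first three rows use $d=1$ and $\theta=(1,1)$, $(h,1)$, and $(h,\dots,h)$, respectively. The last uses $d=h$ and $\theta=(1,1)$.*

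| MAJ-gates | running time | FPT in $r$ if | not FPT in $r$ if |
|---|---|---|---|
| $c$ unrestricted | $2^{O(r^2)}$ | always | – |
| $c$ unrestricted, and any number of order $\le h$ | $\nu(r,h)^{O(1)}$ | $h=n^{o(1)}$ | $h=n^{\Omega(1)}$ |

*Table 2: lCXp (Theorems 7 and 15).*

## 5 Algorithmic Results

We first prove the meta-theorem and then apply it to ensembles.

### 5.1 A Meta-Theorem for Boolean Circuits

Fix a class $\gamma$ and a $(d,\theta)$-BC $D$ of rankwidth at most $r$, and write $\nu=\nu(r,d)$. By Proposition 1 and Lemma 2, a decomposition of width at most $r$ can be found in time $(\nu n)^{O(1)}$. Let $g_1,\dots,g_{c'}$ be the heavy gates, where $c'\le c$ and $\operatorname{ord}(g_i)\le\theta_i$.

A *valuation* of $X\subseteq V$ is a map $\beta:X\to\{0,1\}$. For any gate $g$, let $\#_\beta(g)$ be the number of in-neighbors of $g$ in $X$ that $\beta$ maps to $b_g$. For a feature, this number is 0. The *signature* and the *load* of $\beta$ are
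$$\operatorname{sig}(\beta)=\big(\min\{d,\#_\beta(g)\}\big)_{g\in V\setminus X},\qquad \operatorname{load}(\beta)=\big(\min\{\theta_i,\#_\beta(g_i)\}\big)_{i\in[c']}.$$
Let $\Sigma(X)$ be the set of signatures of valuations of $X$. We write $\oplus$ for coordinatewise addition, truncated at $d$ for signatures and at $\theta_i$ for loads.

**Lemma 4.** *If $X$ has cut-rank at most $r$, then $|\Sigma(X)|\le\nu^2$, and $\Sigma(X)$ can be computed in time $\nu^{O(1)}n^{O(1)}$.*

*Proof.* Factor the matrix of arcs leaving $X$ as $M[x,g]=\langle s_x,u_g\rangle$ with $s_x,u_g\in\mathbb F_2^r$. Then $\operatorname{sig}(\beta)$ is determined by the $d$-profiles of the two multisets $\{s_x:\beta(x)=0\}$ and $\{s_x:\beta(x)=1\}$.

To compute $\Sigma(X)$, insert the gates of $X$ one at a time, try both values, and keep the distinct truncated count vectors on $V\setminus X$. The bound $\nu^2$ holds at every stage. ∎

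A *state* of a node $X$ is a triple $s=(z,\sigma,\bar\sigma)\in\{0,1\}^{c'}\times\Sigma(X)\times\Sigma(V\setminus X)$. Here $z$ guesses the values of the heavy gates. Each node has at most $2^c\nu^4$ states. A valuation $\beta$ of $X$ *fits* $s$ if:

- (F1) $\operatorname{sig}(\beta)=\sigma$;
- (F2) $\beta(g_i)=z_i$ for every heavy gate $g_i\in X$, and $\beta(o)=\gamma$ if $o\in X$;
- (F3) for every $g\in X$ that is neither heavy nor a feature, $\beta(g)=a_g$ if and only if $\#_\beta(g)+\bar\sigma(g)\ge\operatorname{ord}(g)$.

The root has one state for each $z$. A load $\lambda$ *confirms* $z$ if, for every $i$, we have $z_i=a_{g_i}$ exactly when $\lambda_i\ge\operatorname{ord}(g_i)$. By (1) and acyclicity, we obtain:

> (R) A valuation of $V$ is the evaluation of $D$ on an example of class $\gamma$ if and only if, for some $z$, it fits the root state for $z$ and its load confirms $z$.

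Let $X$ have children $X_1,X_2$. States $s_j=(z,\sigma_j,\bar\sigma_j)$ of $X_j$, for $j=1,2$, are *compatible* with the state $s=(z,\sigma,\bar\sigma)$ of $X$ if
$$\sigma=\sigma_1\oplus\sigma_2\text{ on }V\setminus X,\qquad \bar\sigma_1=\sigma_2\oplus\bar\sigma\text{ on }X_1,\qquad \bar\sigma_2=\sigma_1\oplus\bar\sigma\text{ on }X_2.$$

**Lemma 5.** *Let $\beta_j$ be a valuation of $X_j$ for $j=1,2$, and let $\beta=\beta_1\cup\beta_2$. Then $\operatorname{load}(\beta)=\operatorname{load}(\beta_1)\oplus\operatorname{load}(\beta_2)$. Moreover, $\beta$ fits $s$ if and only if $\beta_1,\beta_2$ fit a pair of states compatible with $s$.*

*Proof.* The first claim follows from $\#_\beta=\#_{\beta_1}+\#_{\beta_2}$.

For the second, there is only one candidate pair: (F1) forces $\sigma_j=\operatorname{sig}(\beta_j)$, and the last two equations then determine $\bar\sigma_1$ and $\bar\sigma_2$. These triples are states. Indeed, if $\bar\beta$ is a valuation of $V\setminus X$ with signature $\bar\sigma$, then $\bar\sigma_1=\operatorname{sig}(\beta_2\cup\bar\beta)$, and likewise for $\bar\sigma_2$.

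For this pair, the first equation is (F1) for $\beta$. Condition (F2) holds for $\beta$ if and only if it holds for both $\beta_j$. Finally, for $g\in X_j$ we have
$$\min\{d,\#_\beta(g)+\bar\sigma(g)\}=\min\{d,\#_{\beta_j}(g)+\bar\sigma_j(g)\}.$$
Since (F3) concerns only gates of order at most $d$, it also holds for $\beta$ if and only if it holds for both $\beta_j$. ∎

To treat all extensions of a partial example at once, we could store the set of their loads. Storing only a downward closure is what brings the exponent down to $H(\theta)$.

**Theorem 6.** *On $(d,\theta)$-BCs of rankwidth at most $r$, the problem $\mathcal P$ can be solved in time $2^{O(\nu(r,d)^4H(\theta))}n^{O(1)}$, and hence in time $2^{O(\nu(4r,d)H(\theta))}n^{O(1)}$. Within the same time, one can find a smallest explanation and count the explanations of each size.*

*Proof.* Each of the three problems asks for a partial example that excludes a known class $\gamma$. For lAXp, we admit only partial examples that agree with $e$.

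For each $z$, order the loads coordinatewise, using the usual order in coordinate $i$ if $z_i=a_{g_i}$ and the reverse order otherwise. Let $\downarrow_z$ denote downward closure in this order. The operation $\oplus$ is monotone in both arguments, and the loads that confirm $z$ form an up-set.

Let $\tau$ be a partial example on the features in a node $X$. Its *type* $T_\tau$ maps each state $s=(z,\sigma,\bar\sigma)$ of $X$ to
$$T_\tau(s)=\ \downarrow_z\{\operatorname{load}(\beta):\beta\text{ extends }\tau\text{ and fits }s\}.$$
By Lemma 3, a node has $2^{O(\nu^4H(\theta))}$ types. By (R) and the up-set property, a partial example $\tau$ at the root excludes $\gamma$ if and only if there is no root state $s$ such that $T_\tau(s)$ contains a load confirming the guess $z$ of $s$.

Suppose that $\tau=\tau_1\cup\tau_2$, where $\tau_j$ lies in the child $X_j$. Lemma 5 and the monotonicity of $\oplus$ give
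$$T_\tau(s)=\ \downarrow_z\{\lambda_1\oplus\lambda_2:\ s_1,s_2\text{ compatible with }s,\ \lambda_1\in T_{\tau_1}(s_1),\ \lambda_2\in T_{\tau_2}(s_2)\}.$$
Thus $T_\tau$ depends only on $T_{\tau_1}$ and $T_{\tau_2}$. There are at most as many loads as down-sets, so it can be computed in time $2^{O(H(\theta))}(\nu n)^{O(1)}$.

For every node, type, and size, we store the number of admitted partial examples and, if there is one, a representative. A leaf has at most three partial examples. At an inner node, we combine all pairs of entries of its children. The root table then gives the answer within the claimed time. The second form of the bound follows from Lemma 2(1). ∎

Local contrastive explanations need only one witnessing example, so types can be avoided.

**Theorem 7.** *On circuits of rankwidth at most $r$ with at most $c$ gates of order greater than $d$, lCXp and the subset-minimal variants of all four problems can be solved in time $(\nu(r,d)\,n)^{O(1)}$. In particular, they are FPT in $r$ if $d=n^{o(1)}$, and they can be solved in time $n^{O(2^r)}$ on arbitrary circuits.*

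*Proof.* Take $\theta_i=n$ for all $i$. Given $e$ and a partial example $\tau$, store for every node, state, and load a valuation that fits the state, has this load, agrees with $\tau$, and differs from $e$ on as few features as possible. A table has at most $2^c\nu^4(n+1)^c$ entries and is computed from the tables of the children by Lemma 5. By (R), we obtain an extension of $\tau$ of class $\gamma$ that is closest to $e$, or learn that $\tau$ excludes $\gamma$.

With $\tau$ empty and $\gamma=1-D(e)$, this yields a smallest lCXp. For the other three problems, let $\gamma$ be the class to be excluded. Start with an example of class $1-\gamma$. In the local case this is $e$. In the global case the procedure finds one, or else no explanation exists. Then consider each feature once, and unassign it if $\gamma$ remains excluded. The result is subset-minimal.

The last two claims follow from $\nu(r,d)\le(d+1)^{2^r}$. If $d=n^{o(1)}$, this is at most $n$ unless $n$ is bounded by a function of $r$. For arbitrary circuits, take $d=n$. ∎

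### 5.2 Ensembles

**Corollary 8.** *Let a majority ensemble of $s$ models be given by $0$-BCs over common features, and let their union have $n$ gates and rankwidth at most $r$. All four problems can be solved in time $(2s)^{2^{O(r^2)}}n^{O(1)}$.*

*Proof.* Add one MAJ-gate for the vote. It has order at most $s$ and increases the rankwidth by at most 2. Apply Theorems 6 and 7 with $d=1$ and $\theta=(s,1)$. ∎

In every application of the meta-theorem in [12], the number $s$ is a parameter and the treewidth of the circuit is bounded by a function of the parameters. Corollary 8 therefore covers all of these applications. It also permits $s=n^{o(1)}$.

## 6 Hardness Results

We begin with a short example showing that some restriction on the thresholds is needed; compare [8, Theorem 20].

**Proposition 9.** *lAXp is NP-hard on $2$-BCs of treewidth at most 3.*

*Proof.* We reduce from Vertex Cover on a graph with vertex set $[N]$. Let $\mu(a)=a+2Na^2$ and $B=20\mu(N)$. For $a\ne b$, the sum $\mu(a)+\mu(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$.

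Use a feature of weight $2B+\mu(a)$ for each vertex $a$, and a feature of weight $3B-\mu(a)-\mu(b)$ for each edge $ab$. A set of total weight $7B$ has at most three members. If it has $x$ vertices and $y$ edges, then $2x+3y=7$, because the $\mu$-terms contribute less than $B$ in absolute value. Hence the sets of weight $7B$ are exactly the triples $\{a,b,ab\}$.

Give each feature as many copies (unary OR-gates) as its weight. Feed all copies into two MAJ-gates with thresholds $7B$ and $7B+1$, and accept if only the first is true. Deleting these two gates leaves a forest. The lAXps for $e_0$ are the sets that meet all triples. An edge in such a set can be replaced by one of its ends, so the minimum size equals the vertex cover number. ∎

Our remaining constructions use the following notion. A *scanner* consists of:

- a sequence of features;
- *copies*, which are unary OR-gates fed by a feature;
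- a sequence of *tests*, which are MAJ-gates fed by copies; and
- a deterministic automaton with $O(1)$ bits of memory that reads the values of the features, then those of the tests, and accepts or rejects. Its transitions may depend on the position.

Tests of threshold 1 are regarded as OR-gates.

**Lemma 10.** *Suppose that the matrix of arcs from the copies to the tests of a scanner has rank at most $\rho$. In polynomial time, one can construct an equivalent circuit of rankwidth at most $\rho+O(1)$ all of whose MAJ-gates are tests.*

*Proof.* Implement each transition by a constant-size layer of AND-, OR-, and NOT-gates, and put the feature or test being read into that layer. Let $o'$ be the gate that signals acceptance. To obtain a unique sink, add an OR-gate $o''$ fed by $o'$ and all sinks, and output $o'\wedge o''$.

List the layers in order, with the copies of a feature directly after its layer and the two added gates last. Consider the cut given by a prefix of this list. All copies precede all tests, so the arcs between them contribute at most $\rho$ to the cut-rank. Every other crossing arc has an end in the last layer met by the prefix or in one of the two added gates. These arcs contribute $O(1)$. The prefixes and the singletons form a decomposition. ∎

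A scanner can compare $d$-profiles. Mark some copies as *left* and some as *right*, and label each marked copy with a vector $s\in\mathbb F_2^r$. For $u\in\mathbb F_2^r$ and $t\in[d]$, add a test $L_{u,t}$ of threshold $t$, fed by the left copies with $\langle s,u\rangle=1$. Define $R_{u,t}$ in the same way from the right copies. A test without in-neighbors is omitted and treated as 0.

By reading $L_{u,t}$ and $R_{u,t}$ consecutively, the automaton checks whether the labels of the true left copies and those of the true right copies have the same $d$-profile. We call this the *profile check*. Its tests have order at most $d$, and it contributes at most $2r$ to $\rho$.

### 6.1 Abductive and Global Explanations

A *constraint instance* has variables with domain $\{0,\dots,q-1\}$, where $q\ge2$, and $m\ge1$ constraints. Each constraint is a non-empty list of partial assignments, called *options*. A *solution* chooses one option from each constraint so that the chosen options agree on common variables.

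**Lemma 11.** *Let $r,d\ge1$ and $t_2,\dots,t_c\ge0$, and put $U=1+\sum_it_i$. Let $I$ be a constraint instance with at most $\nu(r,d)\prod_i(t_i+1)$ variables. In time polynomial in $|I|$, $2^r$, $d$, and $qU$, one can construct an instance of $\mathcal P$ with $k=m$ that is a yes-instance if and only if $I$ has a solution. Its circuit has rankwidth at most $2r+O(1)$. All gates have order at most $d$, except for at most $c$ gates whose orders are at most $qU-1,t_2,\dots,t_c$, respectively.*

*Proof.* **Addresses.** Give each variable $v$ a multiset $S_v$ over $\mathbb F_2^r$ and a vector $w_v\in\prod_{i=2}^c\{0,\dots,t_i\}$ so that the pairs $(\pi_{S_v},w_v)$ are distinct. Suitable multisets, each of size at most $|I|$, are found by breadth-first search on profiles. Start from the empty multiset, add one vector at a time, and stop when $|I|$ profiles have been found or no new profile appears. This is correct because the profile after adding a vector depends only on that vector and the previous profile.

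**Features.** An *item* is a triple $p=(j,\alpha,v)$, where $\alpha$ is an option of constraint $j$ and $v$ is assigned by $\alpha$. We use a feature $x_{j,\alpha}$ for each option and two features $y_p,y'_p$ for each item. The features are listed constraint by constraint, and each $x_{j,\alpha}$ is directly followed by the features of its items.

**Tests.** For every item $p=(j,\alpha,v)$ and every member $s$ of $S_v$, add a left copy of $y_p$ and a right copy of $y'_p$, both labeled $s$. Add the profile check on these copies.

Given $t\ge1$ and a map $\varphi$ from items to $\{0,\dots,t\}$, the *comparator* for $\varphi$ is a test of threshold $t$. For each item $p$, it is fed by $\varphi(p)$ fresh copies of $y_p$ and by $t-\varphi(p)$ fresh copies of $y'_p$. If $y_p$ and $y'_{p'}$ are the only true item features, the comparator is true exactly when $\varphi(p)\ge\varphi(p')$.

We add comparators $g_1,\dots,g_c$ with thresholds $qU-1,t_2,\dots,t_c$ for the maps
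$$\varphi_1(j,\alpha,v)=q\sum_{i=2}^cw_v(i)+\alpha(v),\qquad \varphi_i(j,\alpha,v)=w_v(i)\quad(i\ge2).$$
If $t_i=0$, then $g_i$ is omitted and treated as true.

**Acceptance.** The automaton accepts if

- (A) for some $j$, all features $x_{j,\alpha}$ are 1,

or if all of the following hold:

- (B1) for every $j$, exactly one feature $x_{j,\alpha}$ is 0;
- (B2) exactly one $y_p$ and exactly one $y'_{p'}$ are 1, and for $p=(j,\alpha,v)$ and $p'=(j',\alpha',v')$ we have $x_{j,\alpha}=x_{j',\alpha'}=0$;
- (B3) the profile check succeeds, $g_2,\dots,g_c$ are true, and $g_1$ is false.

With our ordering of the features, constant memory suffices. Lemma 10, with $\rho=2r+c$, yields a circuit $D$ with the required rankwidth and orders. Both (A) and (B2) fail on $e_0$, so $D(e_0)=0$. The instance asks for an lAXp for $e_0$, a gAXp for class 0, or a gCXp for class 1, of size at most $m$.

**Correctness.** Assume (B2). We claim that (B3) holds if and only if $v=v'$ and $\alpha(v)<\alpha'(v)$. The "if" direction is immediate. Conversely, (B3) gives $\pi_{S_v}=\pi_{S_{v'}}$ and $w_v\ge w_{v'}$ coordinatewise. If $w_v\ne w_{v'}$, then
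$$\varphi_1(p)\ge q\Big(1+\sum_iw_{v'}(i)\Big)>\varphi_1(p'),$$
and $g_1$ would be true. Hence the addresses coincide and $v=v'$. Since $g_1$ is false, $\alpha(v)<\alpha'(v)$.

Now let $\tau$ have size at most $m$ and exclude class 1. Because of (A), it sets some feature $x_{j,\alpha_j}$ to 0 for every $j$. It therefore assigns nothing else, and in particular it agrees with $e_0$.

Consider any $\tau$ of this form. No extension satisfies (A), and (B1) forces all other $x$-features to be 1. Condition (B2) then allows exactly the ordered pairs of items of the options $\alpha_1,\dots,\alpha_m$. By the claim, $\tau$ has an accepted extension if and only if two of these options disagree on a variable. So $\tau$ excludes class 1 if and only if $(\alpha_1,\dots,\alpha_m)$ is a solution. ∎

We now choose the parameters to match Theorem 6. Let $\varepsilon=1/(3(2c)^{c-1})$.

**Theorem 12.** *Given $r,d,\theta$ and a 3-CNF formula with $N\le\varepsilon\,\nu(r,d)H(\theta)$ variables, one can construct an equivalent instance of $\mathcal P$ on a $(d,\theta)$-BC of rankwidth at most $2r+O(1)$. The construction takes time $(N2^rd\,\theta_1)^{O(1)}$.*

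*Proof.* Put
$$t_i=\Big\lfloor\frac{\theta_i}{2c}\Big\rfloor,\qquad b=\Big\lfloor\log\frac{2(\theta_1+1)}{\theta_2+1}\Big\rfloor\ge1,\qquad q=2^b.$$
The integer $U=1+\sum_{i\ge2}t_i$ is less than $1+\theta_2/2$. Hence $U\le(\theta_2+1)/2$ and $qU-1\le\theta_1$. Moreover, $\log(2\theta_1/\theta_2)\le b+2\le3b$ and $t_i+1\ge\theta_i/(2c)$. It follows that
$$N\le b\cdot\nu(r,d)\prod_{i\ge2}(t_i+1).$$

Split the Boolean variables into $\lceil N/b\rceil$ blocks of size $b$, padding the last block, and regard each block as one variable with $q$ values. Each of the $O(N^3)$ distinct clauses becomes a constraint. Its options are the assignments to a single block that satisfy the clause. This instance has a solution if and only if the formula is satisfiable, and Lemma 11 applies. ∎

Theorems 6 and 12 give the following criterion. Its two conditions are complementary, apart from oscillating bounds and the computability of $n_0$.

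**Theorem 13.** *Let $d(n)$ and $\theta(n)$ be computable in time polynomial in $n$. Consider $\mathcal P$ on the $(d(n),\theta(n))$-BCs with $n$ gates, parameterized by rankwidth.*

1. *The problem is FPT if there is a computable function $n_0$ such that $(d(n)+1)^aH(\theta(n))\le\log n$ for all integers $a\ge1$ and all $n\ge n_0(a)$.*
2. *Under ETH, the problem is not FPT if there is an integer $a\ge1$ such that $(d(n)+1)^aH(\theta(n))\ge\log n$ for all sufficiently large $n$.*

*Proof.* For part 1, let $a=2^{r+2}$. If $n\ge n_0(a)$, then $\nu(r,d)^4H(\theta)\le\log n$ by Lemma 2, and the algorithm of Theorem 6 runs in polynomial time. Otherwise, $n$ is bounded by a computable function of $r$, and we use exhaustive search.

For part 2, suppose that there is an FPT algorithm. Let $\kappa$ be an integer such that Theorem 12 produces at most $(N2^rd\,\theta_1)^\kappa$ gates. Fix an arbitrary integer $A\ge1$. Given a 3-CNF formula with a sufficiently large number $N$ of variables, put
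$$T=2^{\lceil N/A\rceil},\qquad n=T^{3\kappa},\qquad d'=\min\{d(n),T\},\qquad\theta'_i=\min\{\theta_i(n),T\}.$$

We have $(d'+1)^aH(\theta')\ge\log T$. If no value was truncated, this follows from the hypothesis. Otherwise $d'=T$ or $\theta'_1=T$, and it follows from Lemma 3.

Let $r=a+\lceil\log(A/\varepsilon)\rceil$, which does not depend on $N$. By Lemma 2,
$$\varepsilon\,\nu(r,d')H(\theta')\ge A\,(d'+1)^aH(\theta')\ge A\log T\ge N.$$
Theorem 12 therefore yields an equivalent instance on a $(d',\theta')$-BC with at most $(N2^rT^2)^\kappa\le n$ gates. Append a path of unary OR-gates to the output so that there are exactly $n$ gates. The result is a $(d(n),\theta(n))$-BC of rankwidth at most $2r+O(1)$.

The assumed algorithm now decides the formula in total time $O(2^{CN/A})$, where $C$ does not depend on $A$. As $A$ was arbitrary, ETH fails. ∎

For the circuit classes considered in [12], we obtain the following bounds. They match the first three rows of Table 1.

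**Theorem 14.** *Let $r$ denote the rankwidth, and assume ETH for the running-time bounds.*

1. *On $0$-BCs, $\mathcal P$ cannot be solved in time $2^{2^{o(r^2)}}n^{O(1)}$.*
2. *On $1$-BCs, $\mathcal P$ is W[1]-hard in $r+k$ and cannot be solved in time $f(r)\,n^{2^{o(r^2)}}$ for any computable $f$.*
3. *For $c\ge2$, $\mathcal P$ is NP-hard on $c$-BCs of constant rankwidth. On these circuits it cannot be solved in time $2^{o(h^{c-1})}n^{O(1)}$, where $h$ is the largest order.*

*Proof.* We always take $d=1$, so the profile check uses only OR-gates. For part 1, apply Theorem 12 with $\theta=(1,1)$. By Lemma 2(3), rankwidth $O(\sqrt{\log N})$ suffices, and all tests have threshold 1. For part 3, apply it with $r=1$ and $\theta=(h,\dots,h)$, where $h=\lceil(N/\varepsilon)^{1/(c-1)}\rceil$. Both reductions take polynomial time, and either of the stated running times would solve 3-SAT in time $2^{o(N)}$.

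For part 2, reduce from finding a clique of size $\ell\ge2$ in a graph $G$ with at least one edge. Use $\ell$ variables with domain $V(G)$. For each pair of variables, add a constraint whose options are the ordered pairs of adjacent vertices. Apply Lemma 11 with $c=2$ and $t_2=0$. In polynomial time, this gives a $1$-BC of rankwidth $O(\sqrt{\log\ell})$ with $k=\binom\ell2$. The stated running time would decide the clique problem in time $f'(\ell)|V(G)|^{o(\ell)}$. ∎

### 6.2 Local Contrastive Explanations

Finally, we show that Theorem 7 is tight.

**Theorem 15.**

1. *Under ETH, lCXp on $0$-BCs of rankwidth $r$ cannot be solved in time $2^{o(r^2)}n^{O(1)}$.*
2. *For every $\delta>0$, lCXp is W[1]-hard in $r+k$ on circuits whose gates all have order at most $n^\delta$. Under ETH, it cannot be solved on these circuits in time $f(r)\,n^{2^{o(r)}}$ for any computable $f$.*

*Proof.* Part 1 follows from [3, Theorem 1.1], which states that under ETH, Independent Set has no $2^{o(w^2)}n^{O(1)}$ algorithm on graphs of linear rankwidth $w$. Given such a graph $G$, delete its isolated vertices and form the circuit
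$$\bigwedge_v\Big(x_v\vee\bigwedge_{u\in N_G(v)}x_u\Big).$$
Follow a layout of $G$ of width $w$, keeping the three gates of each vertex together. This shows that the circuit has rankwidth at most $2w+O(1)$. The smallest lCXps for $e_0$ are the minimum vertex covers of $G$.

For part 2, reduce from finding a clique of size $\ell\ge2$ in a graph on $[N]$. Let $r'=\lceil2\log\ell\rceil$ and $d=\ell^2N$. Choose distinct non-zero vectors $s_{ij}\in\mathbb F_2^{r'}$ for the ordered pairs $i\ne j$ in $[\ell]$. We build a scanner with two kinds of feature groups, and list each group consecutively.

- For each $i$, one group has a feature for every vertex $a$. For every $j\ne i$, this feature has $a$ left copies labeled $s_{ij}$.
- For each $i<j$, one group has a feature for every ordered pair $(a,b)$ of adjacent vertices. This feature has $a$ right copies labeled $s_{ij}$ and $b$ right copies labeled $s_{ji}$.

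The automaton accepts if exactly one feature in each group is true and the profile check succeeds. When the first condition holds, each side has at most $d$ true copies. By Lemma 2(4), the check then succeeds exactly when, for all $i<j$, the pair chosen for $(i,j)$ consists of the vertices chosen for $i$ and $j$.

Thus $e_0$ is rejected, and it has an lCXp of size at most $\ell+\binom\ell2$ if and only if there is a clique of size $\ell$. By Lemma 10, the circuit has polynomial size and rankwidth $O(\log\ell)$. Appending $\lceil d^{1/\delta}\rceil$ unary OR-gates to the output makes all orders at most $n^\delta$. Both claims follow. ∎

## 7 Conclusion

On circuits of bounded rankwidth, the cost of explanations depends jointly on the number of majority gates and on their orders. For abductive and global explanations, it is governed by the product of $\nu$ and $H$. For local contrastive explanations, any number of gates of subpolynomial order can be added without losing fixed-parameter tractability.

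Our upper and lower bounds differ by a constant factor in the rankwidth, and it would be interesting to determine this factor under the Strong ETH. Another direction is to classify circuits whose majority gates have weights encoded in binary.

## References

[1] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *Proc. NeurIPS 2020*.

[2] B. Bergougnoux, J. Dreier, and L. Jaffke. A logic-based algorithmic meta-theorem for mim-width. *Proc. SODA 2023*. arXiv:2202.13335.

[3] B. Bergougnoux, T. Korhonen, and J. Nederlof. Tight lower bounds for problems parameterized by rank-width. *Proc. STACS 2023*. arXiv:2210.02117.

[4] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle. Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. *Theoret. Comput. Sci.* 511, 2013.

[5] H. Chen. Quantified constraint satisfaction and bounded treewidth. *Proc. ECAI 2004*.

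[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72(8), 2006.

[7] B. Courcelle, J. A. Makowsky, and U. Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory Comput. Syst.* 33(2), 2000.

[8] J. Dreier, R. Ganian, and T. Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056, 2023.

[9] M. M. Kanté and M. Rao. The rank-width of edge-coloured graphs. *Theory Comput. Syst.* 52(4), 2013.

[10] T. Korhonen and S. Oum. Branch-width of connectivity functions is fixed-parameter tractable. arXiv:2601.04756, 2026.

[11] M. Lampis and V. Mitsou. Treewidth with a quantifier alternation revisited. *Proc. IPEC 2017*.

[12] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis. arXiv:2407.15780, 2024.

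[13] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: a parameterized complexity analysis (Part I). arXiv:2511.03545, 2025.

[14] C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.
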